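# THE COMPLEXITY OF APPROXIMATING THE NORM OF A SUM OF KRONECKER POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the Euclidean operator norm of $A_1^{\otimes k}+\dots+A_m^{\otimes k}$, where the $A_i$ are real $n\times n$ matrices. For symmetric matrices, this is the spectral radius that appears in the Blondel–Nesterov bound on the joint spectral radius. The sum has dimension $n^k$. We show that for two arbitrary real matrices and even $k$, its norm can nevertheless be approximated with any fixed relative quality $1-\epsilon$ in time polynomial in the size of the matrices and in $\log k$. The same holds, for all $k$, for any fixed number of positive semidefinite matrices. The running time grows very fast with $1/\epsilon$.

We also locate the limits of these results, assuming P $\ne$ NP. For three symmetric matrices no such scheme exists. For two symmetric matrices the time cannot be polynomial in $1/\epsilon$. For an unrestricted number $m$ of positive definite matrices, the trivial quality $1/m$ cannot be raised to $m^{\gamma-1}$ for any fixed $\gamma>0$.

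## 1. Introduction

Consider the linear system

$$x_{t+1}=A_{\sigma_{t+1}}x_t,\qquad x_0\in R^n, \tag{1.1}$$

which switches among real matrices $A_1,\dots,A_m$. Much of its behavior is recorded by the sums of Kronecker powers

$$B_k=A_1^{\otimes k}+\dots+A_m^{\otimes k}.$$

For even $k$, the number $\rho(B_k)/m$ is the growth rate of the $k$th moments of (1.1) under independent uniform switching [13, 15]. Blondel and Nesterov [3] showed that these sums also control the worst switching. For even $k$, the joint spectral radius satisfies

$$\rho^k(A_1,\dots,A_m)\le\rho(B_k)\le m\,\rho^k(A_1,\dots,A_m). \tag{1.2}$$

They asked whether the structure of $B_k$ allows an efficient computation of its spectral radius, and they pointed to positive semidefinite matrices as an encouraging case.

For even $k$ the dimension $n^k$ can be reduced to $\binom{n+k-1}{k}$ by symmetry [12]; see [7] for a recent treatment of Schatten norms by representation theory. Such reductions remain exponential when $n$ and $k$ grow together, and for general matrices there is a good reason for this. As in [3], a number $\xi$ approximates $\lambda$ with *relative quality* $\mu$ if $\mu\xi\le\lambda\le\xi$. By (1.2), approximating $\rho(A_1^{\otimes k}+A_2^{\otimes k})$ with constant quality, in time polynomial in $k$ and in the size of the matrices, would give a fully polynomial scheme for the joint spectral radius. This is impossible unless P = NP [14]; see also [8].

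We ask whether the joint spectral radius is the *only* obstacle. For symmetric matrices it equals $r=\max_i\|A_i\|$, and all that remains to be found is the factor $\rho(B_k)/r^k\in[1,m]$. Can this factor be computed? The question extends to arbitrary real matrices if $\rho(B_k)$ is replaced by $\|B_k\|$, since testing on product vectors gives

$$r^k\le\|B_k\|\le m\,r^k\qquad(k\text{ even}). \tag{1.3}$$

We know of no earlier polynomial-time improvement of (1.3) that reaches arbitrary accuracy, and of no hardness result for this factor.

By an *approximation scheme* we mean an algorithm that, for each fixed $\epsilon>0$, approximates $\|B_k\|/r^k$ with quality $1-\epsilon$ in time polynomial in the size of the matrices and in $\log k$. Our answer is given in the following table. The negative statements assume P $\ne$ NP, and they hold already for even, polynomially bounded $k$.

| Matrices | Result |
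|---|---|
| two real matrices, $k$ even | there is an approximation scheme |
| a fixed number of positive semidefinite matrices, any $k$ | there is an approximation scheme |
| three symmetric matrices | there is no approximation scheme |
| two symmetric matrices | no scheme is polynomial in $1/\epsilon$ |
| $m$ positive definite matrices, $m$ unrestricted | quality $m^{\gamma-1}$ is unattainable for fixed $\gamma>0$ |

The positive results resemble approximation theorems for quantum ground states, by product states [4] or by superpositions of a few Gaussian states [5]. Those theorems concern interactions that involve few particles or few modes, whereas each term of $B_k$ acts on all $k$ factors. Product vectors alone are not enough here. If $A_i=v_iv_i^T$ with unit vectors satisfying $\langle v_1,v_2\rangle^k=\frac12$, then the nonzero eigenvalues of $A_1^{\otimes k}+A_2^{\otimes k}$ are $\frac32$ and $\frac12$, and the leading eigenvector $v_1^{\otimes k}+v_2^{\otimes k}$ stays away from all product vectors as $k$ grows.

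**Contents.** In Section 2 we place the matrices on the edges of a graph and collect some consequences of the evenness of $k$. In Section 3 we show that positive semidefinite contractions can be modified, at a small cost, so that they all dissipate comparably. Section 4 contains the main estimate, whose quality is independent of $n$, and the resulting algorithm. In Section 5 we reduce an arbitrary pair of matrices to the positive semidefinite case. The negative results are proved in Section 6. In Section 7 we discuss what is left open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_u$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The subspace of symmetric tensors in $(R^n)^{\otimes k}$ is denoted by $\mathrm{Sym}^k$. In statements about complexity, the input matrices are rational and not all zero.

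## 2. Networks and their main properties

A *network of size $m$* is an undirected graph with at most $m$ edges and $d\le2m$ vertices, equipped with matrices as follows. Loops and parallel edges are allowed. An edge between distinct vertices gives two opposite arcs, and a loop gives one arc, which is opposite to itself. Each arc $a$ carries a matrix $A_a\in R^{n\times n}$, and opposite arcs carry transposed matrices. Define

$$T_k=\sum_{a:\,u\to v}e_ve_u^T\otimes A_a^{\otimes k},\qquad \lambda_k=\|T_k\|. \tag{2.1}$$

The matrix $T_k$ is symmetric. For one vertex with $m$ loops we have $T_k=B_k$. For two vertices joined by $m$ edges we have $\lambda_k=\|B_k\|$, with no symmetry required of the $A_i$.

If every edge $i$ carries a symmetric matrix $A_i$, then $T_k=\sum_iE_i\otimes A_i^{\otimes k}$. Here $E_i$ is the adjacency matrix of the edge, and $\|E_i\|=1$.

Let $W_N$ be the set of walks $\sigma=\sigma_1\dots\sigma_N$ with $N$ arcs, and put $A_\sigma=A_{\sigma_N}\cdots A_{\sigma_1}$. At most $m$ arcs leave any vertex, so $|W_N|\le dm^N$. The second statement below is a graph version of the formula in [13, 15].

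**Lemma 1.** *Let $k$ be even.*

1. *For every vertex $u$ and all unit vectors $x,y$,*
$$\sum_{\sigma\in W_N\text{ starting at }u}\langle y,A_\sigma x\rangle^k\le\sqrt d\,\lambda_k^N.$$
2. *We have $\lambda_k=\lim_{N\to\infty}\big(\sum_{\sigma\in W_N}\|A_\sigma\|^k\big)^{1/N}$, and $T_k$ attains its norm on the invariant subspace $R^d\otimes\mathrm{Sym}^k$.*
3. *For every $N$, we have $\lambda_k^N\le\max_{\|x\|=1}\sum_{\sigma\in W_N}\|A_\sigma x\|^k$.*
4. *We have $\lambda_{k-1}\le\lambda_k+m/k$.*

*Proof.* Expanding $T_l^N$ as a sum over walks gives, for every $l\ge1$,

$$\lambda_l^N\le\sum_{\sigma\in W_N}\|A_\sigma\|^l. \tag{2.2}$$

Let $\lambda'\le\lambda_k$ be the norm of $T_k$ on $R^d\otimes\mathrm{Sym}^k$. The sum in the first statement equals

$$\langle\mathbf 1\otimes y^{\otimes k},T_k^N(e_u\otimes x^{\otimes k})\rangle\le\sqrt d\,(\lambda')^N.$$

Add these inequalities over all $u$ and all coordinate vectors $x,y$. Since $k$ is even and $\|A\|\le n\max_{i,j}|A^{(i,j)}|$, we get

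$$\sum_{\sigma\in W_N}\|A_\sigma\|^k\le d^{3/2}n^{k+2}(\lambda')^N.$$

Together with (2.2), this proves the first two statements.

Let $Z$ be the maximum in the third statement. By induction on $s$, we have $\sum_{\sigma\in W_{sN}}\|A_\sigma x\|^k\le Z^s$ for every unit vector $x$. Applying this to the coordinate vectors gives $\lambda_k^{sN}\le n^{k/2+1}Z^s$, and we let $s\to\infty$.

Finally, (2.2), Hölder's inequality and the second statement give

$$\lambda_{k-1}\le m^{1/k}\lambda_k^{1-1/k}\le m/k+\lambda_k.\qquad\square$$

In particular, for even $k$ the deletion of edges cannot increase $\lambda_k$. The next statement packs a large network into a few matrices.

**Lemma 2.** *Let all edges carry symmetric matrices. Suppose that they are colored with $c$ colors, so that no two edges of the same color share a vertex. Let $S_j$ be the sum of $E_i\otimes A_i$ over the edges $i$ of color $j$. Then $S_1,\dots,S_c$ are symmetric, and for even $k$*

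$$\rho(S_1^{\otimes k}+\dots+S_c^{\otimes k})=\lambda_k.$$

*Proof.* A product $S_{j_N}\cdots S_{j_1}$ has at most one nonzero block in each block row and each block column. These blocks are the matrices $A_\sigma$ of the at most $d$ walks colored $j_1,\dots,j_N$. Therefore $\sum\|S_{j_N}\cdots S_{j_1}\|^k$ and $\sum_{\sigma\in W_N}\|A_\sigma\|^k$ differ by a factor of at most $d$. Apply Lemma 1(2) to the given network and to the network with one vertex and $c$ loops. $\square$

## 3. Balancing of networks

Call a network *positive* if each edge carries a symmetric matrix with $0\preceq A_i\preceq I$. In that case $\lambda_k\le m$, and we write $K_i=I-A_i$. A positive network is *$\kappa$-balanced*, where $\kappa\ge1$, if some matrix $G$ satisfies

$$K_i\preceq G\preceq\kappa K_i\qquad\text{for all edges }i. \tag{3.1}$$

Two distinct orthogonal projections never satisfy (3.1). We show that balance can nevertheless be imposed, with a constant independent of $n$ and $k$.

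Fix a positive network of size $m$ and a number $\delta\in(0,1)$. For a subset $U$ of its edges, put

$$\eta=\frac{\delta^4}{16m^2},\qquad H=\frac1m\sum_{i\in U}K_i,\qquad C=I-\eta H.$$

Denote by $\mathcal N_U$ the network that keeps only the edges $i\in U$ and places on them the matrices $CA_iC$. The key step below is modeled on the pull-through formula of quantum field theory; see, e.g., [2].

**Theorem 1.** *Every network $\mathcal N_U$ is positive and $\kappa$-balanced with $\kappa=(m+1)/\eta$. If $k\ge2m/\delta$ is even, then*

$$\lambda_k-2m\delta\le\max_U\lambda_k(\mathcal N_U)\le\lambda_k. \tag{3.2}$$

*Proof.* Positivity follows from $0\preceq C\preceq I$. We have $I-CA_iC=(I-C^2)+CK_iC$, where

$$\eta H\preceq I-C^2\preceq H,\qquad 0\preceq CK_iC\preceq mCHC\preceq mH.$$

Hence $\mathcal N_U$ satisfies (3.1) with $G=(m+1)H$.

Write $T_k(U)$ and $\lambda_k(U)$ for the objects (2.1) formed from the edges in $U$ with their original matrices. The matrix (2.1) of $\mathcal N_U$ is $\mathcal C\,T_k(U)\,\mathcal C$, where $\mathcal C=I_d\otimes C^{\otimes k}$. Its norm is at most $\lambda_k(U)\le\lambda_k$, which is the upper bound.

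For the lower bound, start with all edges and delete one edge at a time, as long as some deletion lowers $\lambda_k$ by at most $\delta$. The final set $U$ satisfies $\lambda_k(U)\ge\lambda_k-m\delta$. If it is empty, there is nothing to prove. Otherwise, Lemma 1(4) gives

$$\lambda_{k-1}(U\setminus\{i\})\le\lambda_k(U)-\delta/2,\qquad i\in U. \tag{3.3}$$

By Lemma 1(2), there is a unit vector $\psi\in R^d\otimes\mathrm{Sym}^k$ with $T_k(U)\psi=\pm\lambda_k(U)\psi$. For an $n\times n$ matrix $X$, let $\hat X$ denote its action on the first of the $k$ tensor factors. The matrices $R_j=E_j\otimes I\otimes A_j^{\otimes(k-1)}$ commute with every $\hat X$, and $T_k(U)=\sum_{j\in U}\hat A_jR_j$. Put $\psi_j=\hat K_j^{1/2}R_j\psi$. Then

$$\|\psi_j\|^2\le\langle\psi,(I_d\otimes K_j\otimes A_j^{\otimes(k-1)})\psi\rangle\le\frac1k. \tag{3.4}$$

Indeed, by the symmetry of $\psi$, the middle expression is the same for all $k$ positions of $K_j$. The corresponding $k$ matrices are among the positive semidefinite terms in the expansion of $(A_j+K_j)^{\otimes k}=I$.

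Fix $i\in U$ and apply $\hat K_i^{1/2}$ to the eigenvalue equation. Substituting $A_j=I-K_j$ for $j\ne i$, we get

$$\pm\lambda_k(U)\hat K_i^{1/2}\psi=\Big(\sum_{j\in U\setminus\{i\}}R_j\Big)\hat K_i^{1/2}\psi+\hat A_i\psi_i-\sum_{j\in U\setminus\{i\}}\hat K_i^{1/2}\hat K_j^{1/2}\psi_j.$$

The matrix in parentheses has norm $\lambda_{k-1}(U\setminus\{i\})$. Thus (3.3) and (3.4) give $\frac\delta2\|\hat K_i^{1/2}\psi\|\le m/\sqrt k$, and therefore

$$k\langle\psi,\hat H\psi\rangle\le4m^2/\delta^2.$$

Diagonalizing $H$ and using $1-\prod_l(1-h_l)\le\sum_lh_l$ for $h_l\in[0,1]$, we obtain

$$\|\psi-\mathcal C\psi\|^2\le\langle\psi,(I-\mathcal C)\psi\rangle\le\eta k\langle\psi,\hat H\psi\rangle\le\delta^2/4.$$

Consequently,

$$\lambda_k(\mathcal N_U)\ge|\langle\mathcal C\psi,T_k(U)\mathcal C\psi\rangle|\ge\lambda_k(U)-m\delta\ge\lambda_k-2m\delta.\qquad\square$$

## 4. Dimension-free approximation

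In a balanced network, a trajectory observed on a suitable time scale moves very little in comparison with the norm that it loses. This is a discrete relative of the half-derivative time regularity of parabolic equations with measurable coefficients; see, e.g., [9]. We give a direct proof. Throughout this section,

$$Q=2^J,\qquad N=Q^3,$$

where $J$ is a positive integer.

**Lemma 3.** *There is a collection $\mathcal P$ of at most $Q^6$ integer sequences $t_0<\dots<t_s$, depending only on $J$, such that*

$$0\le t_0<Q^2,\qquad N-Q^2\le t_s<N,\qquad s\le Q^2+1,$$

*and the following holds. For every trajectory $x_t=A_{\sigma_t}x_{t-1}$, $t=1,\dots,N$, of a $\kappa$-balanced network, some sequence in $\mathcal P$ satisfies*

$$\sum_{j=1}^s\|x_{t_j}-x_{t_{j-1}}\|^2\le\sqrt{12\kappa/J}\;\big(\|x_0\|^2-\|x_N\|^2\big). \tag{4.1}$$

*Proof.* A member of $\mathcal P$ is specified by integers $a\in[0,Q^2)$ and $b\in[N-Q^2,N)$, a length $L\in\{Q,2Q,\dots,2^{J-1}Q\}$, and a residue class modulo $L$. It consists of $a$, $b$, and the members of the class between them. The stated bounds on $|\mathcal P|$ and $s$ follow.

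Put $\ell_t=\|x_t\|^2-\|x_{t+1}\|^2$ for $0\le t<N$, and $\ell=\sum_t\ell_t$. Since $K_i\preceq I-A_i^2$, we have $\langle x_t,K_{\sigma_{t+1}}x_t\rangle\le\ell_t$. The inequality $K_i\preceq G$ allows us to write $K_i^{1/2}=G^{1/2}Y_i$ with $\|Y_i\|\le1$. Hence (3.1) gives vectors $f_t$ with

$$x_{t+1}-x_t=G^{1/2}f_t,\qquad\|f_t\|^2\le\ell_t,\qquad\|G^{1/2}x_t\|^2\le\kappa\ell_t. \tag{4.2}$$

Choose $a$ and $b$ in their ranges so that $\ell_a,\ell_b\le\ell/Q^2$. For all integers $t$, let $y_t$ equal $x_a$ if $t<a$, equal $x_t$ if $a\le t\le b$, and equal $x_b$ if $t>b$. Set $f_t=0$ outside $a\le t<b$, and define

$$g_t=G^{1/2}y_t,\qquad F_L(t)=\frac1L\sum_{u=t}^{t+L-1}f_u,\qquad\Phi_L=\sum_t\|F_L(t)\|^2.$$

By convexity, $\Phi_L\le\ell$. Since $F_{2L}(t-L)$ is the mean of $F_L(t-L)$ and $F_L(t)$, the parallelogram law gives

$$\sum_t\|F_L(t-L)-F_L(t)\|^2=4(\Phi_L-\Phi_{2L}). \tag{4.3}$$

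These differences telescope. So we can fix one of the $J$ admissible lengths $L$ for which (4.3) is at most $4\ell/J$.

Now $y_{t+L}-y_t=LG^{1/2}F_L(t)$, and therefore

$$\frac1L\sum_t\|y_{t+L}-y_t\|^2=\sum_t\langle F_L(t),g_{t+L}-g_t\rangle=\sum_t\langle F_L(t-L)-F_L(t),g_t\rangle. \tag{4.4}$$

Only the indices $a-L<t<b+L$ contribute to the last sum. Over these indices, (4.2) gives

$$\sum_t\|g_t\|^2\le\kappa(\ell+L\ell_a+L\ell_b)\le3\kappa\ell.$$

By the Cauchy–Schwarz inequality, (4.4) is at most $\ell\sqrt{12\kappa/J}$. The left-hand side of (4.4) is the average, over the $L$ residue classes, of the sums in (4.1). So one of the classes satisfies (4.1). $\square$

For a positive network and a given $k$, define $\omega\ge0$ by

$$\omega^N=\max_{\|x\|=1}\sum_{\sigma\in W_N}\exp\Big(-\frac k2\big(1-\|A_\sigma x\|^2\big)\Big). \tag{4.5}$$

The following is our main estimate. Its hypotheses and its quality do not involve $n$.

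**Theorem 2.** *Consider a $\kappa$-balanced network of size $m$. Let $J\ge12\kappa$, and let $k\ge N^2\ln(2m)$ be even. Then*

$$\lambda_k\le\omega\le(2m)^{15\sqrt{\kappa/J}}\max\{\lambda_k,\tfrac12\}. \tag{4.6}$$

*Proof.* The first inequality follows from Lemma 1(3) and $u\le e^{u-1}$. For the second, put $\mu=\max\{\lambda_k,\frac12\}$ and fix a unit vector $x=x_0$. For each walk, denote its trajectory by $x_t$ and put $\ell=1-\|x_N\|^2$.

The walks with $k\ell>2N\ln(2m)$ contribute to (4.5) at most

$$dm^N(2m)^{-N}\le2m\,\mu^N.$$

Consider any other walk. It has $\ell\le2/N\le\frac14$, so $\|x_t\|^2\ge\frac12$ for all $t$. Moreover,

$$e^{-k\ell/2}\le e^{k\ell^2/2}(1-\ell)^{k/2}\le(2m)^2\|x_N\|^k. \tag{4.7}$$

Take the sequence provided by Lemma 3, and let $V\le\ell$ be the left-hand side of (4.1). Define

$$c_j=\frac{\langle x_{t_{j-1}},x_{t_j}\rangle}{\|x_{t_{j-1}}\|^2}.$$

The squared sine of the angle between $x_{t_{j-1}}$ and $x_{t_j}$ is at most $2\|x_{t_j}-x_{t_{j-1}}\|^2$. Hence

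$$\prod_{j=1}^sc_j^2\ge\frac{\|x_{t_s}\|^2}{\|x_{t_0}\|^2}(1-2V)\ge\|x_N\|^2e^{-4V}.$$

By (4.1), we have $2kV\le14N\sqrt{\kappa/J}\ln(2m)$. In view of (4.7),

$$e^{-k\ell/2}\le(2m)^{2+14N\sqrt{\kappa/J}}\prod_{j=1}^sc_j^k. \tag{4.8}$$

Now fix a sequence in $\mathcal P$, and sum the non-negative numbers $\prod_jc_j^k$ over *all* walks. We put $c_j=0$ if $x_{t_{j-1}}=0$. Otherwise $c_j=\langle y,A_\tau y\rangle$, where $\tau$ is the piece of the walk between the times $t_{j-1}$ and $t_j$. The unit vector $y=x_{t_{j-1}}/\|x_{t_{j-1}}\|$ is determined by the earlier arcs. We can therefore sum over the pieces from last to first, applying Lemma 1(1) to each. The arcs before $t_0$ and after $t_s$ are simply counted. This gives

$$\sum_{\sigma\in W_N}\prod_{j=1}^sc_j^k\le d^{1+s/2}\,m^{t_0+N-t_s}\,\mu^{t_s-t_0}\le(2m)^{3Q^2}\mu^N.$$

Adding over $\mathcal P$, and using (4.8) and $Q\ge2^{12}$, we obtain

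$$\omega^N\le\Big[2m+Q^6(2m)^{2+3Q^2+14N\sqrt{\kappa/J}}\Big]\mu^N\le(2m)^{4Q^2+14N\sqrt{\kappa/J}}\mu^N.$$

Since $4Q^2=2^{2-J}N\le N\sqrt{\kappa/J}$, this proves (4.6). $\square$

The maximization in (4.5) is not a convex problem. However, the number of its terms is independent of $n$ and $k$, and this is enough to solve it approximately.

**Lemma 4.** *Let $M=|W_N|\ge1$. For a probability vector $\nu$ on $W_N$, put*

$$\varphi(\nu)=-\sum_\sigma\nu_\sigma\ln\nu_\sigma-\frac k2\Big[1-\rho\Big(\sum_\sigma\nu_\sigma A_\sigma^TA_\sigma\Big)\Big]. \tag{4.9}$$

*Let $\tilde\omega$ be the maximum of $e^{\varphi(\nu)/N}$ over the vectors $\nu$ whose entries are multiples of $M^{-2}$. Then $2^{-1/N}\omega\le\tilde\omega\le\omega$.*

*Proof.* Denote the terms of (4.5) by $b_\sigma(x)$. Then

$$\varphi(\nu)=\max_{\|x\|=1}\sum_\sigma\nu_\sigma\ln\frac{b_\sigma(x)}{\nu_\sigma},$$

which is at most $N\ln\omega$ by Jensen's inequality.

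Conversely, take a maximizer $x$ in (4.5) and put $\nu^*_\sigma=b_\sigma(x)/\omega^N$. Round all entries down to multiples of $M^{-2}$. Add the missing mass, which is at most $1/M$, at a position where $\nu^*$ is largest. The resulting vector satisfies $\nu\le2\nu^*$, so $\varphi(\nu)\ge N\ln\omega-\ln2$. $\square$

**Theorem 3.** *For every $m$ and $\epsilon\in(0,1)$ there is a number $k_0\le\exp(\mathrm{poly}(m/\epsilon))$ with the following property. Consider a positive network of size $m$ with $\max_i\|A_i\|=1$, and an even $k\ge k_0$. Then $\lambda_k$ can be approximated with quality $1-\epsilon$ by evaluating the spectral radii of explicit symmetric $n\times n$ matrices, whose number is bounded in terms of $m$ and $\epsilon$ only.*

*Proof.* A walk that uses only an edge with $\|A_i\|=1$ shows, by Lemma 1(2), that $\lambda_k\ge1$. Take $\delta=\epsilon/(8m)$, the corresponding $\kappa$ from Theorem 1, and

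$$J=\big\lceil\kappa\,(60\ln(2m)/\epsilon)^2\big\rceil,\qquad k_0=\max\{N^2\ln(2m),\,2m/\delta\}.$$

Compute $\tilde\omega$ for each network $\mathcal N_U$ with $U\ne\emptyset$, and let $\zeta$ be the largest result. Theorems 1 and 2 and Lemma 4 give

$$(1-\tfrac\epsilon2)\lambda_k\le2^{-1/N}(\lambda_k-\tfrac\epsilon4)\le\zeta\le e^{\epsilon/4}\lambda_k.$$

Thus $\zeta/(1-\frac\epsilon2)$ has quality at least $1-\frac34\epsilon$. $\square$

For $k<k_0$ we compute $\lambda_k$ directly, from a matrix of dimension at most $2mn^{k_0}$.

Rounding causes no difficulty. For contractions we have $\|A^{\otimes k}-\tilde A^{\otimes k}\|\le k\|A-\tilde A\|$, and an error $h$ in the spectral radius in (4.9) changes $\varphi$ by $kh/2$. So it suffices to normalize the input and evaluate these radii with errors that are a small multiple of $\epsilon/(mk)$. This takes time polynomial in the size of the matrices and in $\log k$.

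**Corollary 1.** *For every fixed $m$, there is an approximation scheme for $m$ positive semidefinite matrices and arbitrary $k$.*

*Proof.* Normalize so that $r=1$, and use the network with one vertex. Only large odd $k$ remain to be treated. For these, $B_{k+1}\preceq B_k\otimes I$ and Lemma 1(4) give

$$1\le\lambda_{k+1}\le\lambda_k\le\lambda_{k+1}+m/k.\qquad\square$$

## 5. Unrolling a pair of matrices

Let $A_1,A_2$ be arbitrary real matrices. Their network has two vertices and two edges, and its universal cover is a line. Along a line, the orthogonal factors of the matrices can be removed by changes of basis.

**Theorem 4.** *Let $\max\{\|A_1\|,\|A_2\|\}=1$, and let $m\ge2$ be even. Using $m$ polar decompositions, one can construct a positive network of size $m$, with largest matrix norm equal to one, such that for all even $k$*

$$\frac m{m+1}\|A_1^{\otimes k}+A_2^{\otimes k}\|\le\lambda_k\le\|A_1^{\otimes k}+A_2^{\otimes k}\|. \tag{5.1}$$

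*Proof.* Take a path with vertices $1,\dots,m+1$, and label its edges alternately by $1$ and $2$. On an edge labeled $i$, place $A_i$ on the arc leaving the odd vertex, and $A_i^T$ on the opposite arc.

Identifying vertices of equal parity maps each walk to a walk of the two-vertex network with the same product. This map is at most $(m+1)$-to-one, so Lemma 1(2) gives the upper bound in (5.1).

Choose unit vectors $\psi,\psi'$ with $\langle\psi',(A_1^{\otimes k}+A_2^{\otimes k})\psi\rangle=\|A_1^{\otimes k}+A_2^{\otimes k}\|$. Place $\psi$ at the odd vertices and $\psi'$ at the even ones. There are $m/2$ edges of each label, so the Rayleigh quotient of this vector equals the lower bound in (5.1).

It remains to make the network positive. Let $D_j$ be the matrix on the arc $j\to j+1$, and put $O_1=I$. For $j=1,\dots,m$, take a polar decomposition

$$D_jO_j=O_{j+1}P_j,$$

with $O_{j+1}$ orthogonal and $0\preceq P_j\preceq I$. Conjugating $T_k$ by $\mathrm{diag}(O_1^{\otimes k},\dots,O_{m+1}^{\otimes k})$ replaces each $D_j$ by $P_j$ and preserves $\lambda_k$. $\square$

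As in Section 4, these decompositions are needed only up to a residual that is a small multiple of $\epsilon/(mk)$. Taking $m=2\lceil1/\epsilon\rceil$ and approximating $\lambda_k$ with quality $1-\epsilon/2$, we obtain the following result.

**Corollary 2.** *There is an approximation scheme for $\|A_1^{\otimes k}+A_2^{\otimes k}\|$, for arbitrary real $A_1,A_2$ and even $k$. For symmetric $A_1,A_2$, it approximates the spectral radius of this sum.* $\square$

## 6. Hardness of approximation

We first show that the number of matrices in Corollary 1 has to be restricted. Denote by $\alpha(\Gamma)$ the largest size of an independent set in a graph $\Gamma$.

**Theorem 5.** *Given a graph $\Gamma$ on $m$ vertices, one can construct in polynomial time matrices $0\prec A_i\preceq I$, $i=1,\dots,m$, of dimension $m+1$, such that for $k=2m^5$*

$$\alpha(\Gamma)-\frac1{2m}\le\rho(B_k)\le\alpha(\Gamma)+me^{-m/8}. \tag{6.1}$$

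*Consequently, for every fixed $\gamma\in(0,1)$ it is NP-hard to approximate $\rho(B_k)$ with quality $m^{\gamma-1}$.*

*Proof.* Put $\tau=m^{-2}$. For $x=(x^{(0)},\dots,x^{(m)})$ define

$$q_i(x)=(x^{(i)}-\tau x^{(0)})^2+\sum_{j\text{ adjacent to }i}(x^{(j)}+\tau x^{(0)})^2+\tau^2\sum_{j=1}^m(x^{(j)})^2.$$

Then $0\le q_i(x)\le3\|x\|^2$. Let $A_i$ be the symmetric matrix of the form $\|x\|^2-\frac14q_i(x)$.

Take a largest independent set. Let $x$ be the unit vector proportional to $(1,\pm\tau,\dots,\pm\tau)$, with plus signs exactly on this set. For each $i$ in the set we have $q_i(x)\le m\tau^4$, and so $\langle x,A_ix\rangle^k\ge1-1/(2m^2)$. Testing $B_k$ on $x^{\otimes k}$ gives the lower bound.

Now let $x$ be any unit vector; we may assume $x^{(0)}\ge0$. If $q_i(x)<\tau^2/2$, then the last term of $q_i$ forces $(x^{(0)})^2>\frac12$. The other terms then force $x^{(i)}>0$, and $x^{(j)}<0$ for all neighbors $j$ of $i$. Hence these indices $i$ form an independent set. Every other index satisfies

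$$\|A_ix\|^k\le\langle x,A_ix\rangle^{k/2}\le e^{-k\tau^2/16}=e^{-m/8}.$$

Lemma 1(3) with $N=1$ gives the upper bound.

The last assertion follows because approximating $\alpha(\Gamma)$ within a factor $m^{1-\gamma}$ is NP-hard for every fixed $\gamma\in(0,1)$ [16]. $\square$

With an expander, the matrices of Theorem 5 can be packed into three symmetric matrices at a constant loss of accuracy.

**Theorem 6.** *There is an $\epsilon_0>0$ for which it is NP-hard to approximate $\rho(S_1^{\otimes k}+S_2^{\otimes k}+S_3^{\otimes k})$ with quality $1-\epsilon_0$, given symmetric matrices $S_1,S_2,S_3$ and an even $k$ in unary.*

*Proof.* We use two known facts.

* For some constant $c>0$, it is NP-hard to find $\alpha(\Gamma)/m$ within additive error $c$ for cubic graphs $\Gamma$ on $m$ vertices [1]. Note that $m$ is then even.
* For even $m$, a cubic bipartite multigraph on $m$ vertices with second largest eigenvalue at most $2\sqrt2$ exists [10] and can be found in polynomial time [6].

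Split the latter graph into three perfect matchings, with adjacency matrices $\Pi_1,\Pi_2,\Pi_3$. Take $A_1,\dots,A_m$ and $k$ from Theorem 5, applied to a large cubic graph $\Gamma$. Form a network on the vertices $(v,0)$ and $(v,1)$, $v=1,\dots,m$, with the following edges.

* Layer $0$ contains the matchings $\Pi_1$ and $\Pi_2$, colored $1$ and $2$.
* Layer $1$ contains the matching $\Pi_3$, colored $1$, and a loop of color $2$ at each vertex.
* An edge of color $3$ joins $(v,0)$ to $(v,1)$.

The loop at $(v,1)$ carries $(1-h/k)A_v$, where $h$ is a large integer constant. All other edges carry $I$. By Lemma 2, it suffices to prove that $\lambda_k$ is hard to approximate. Put $\theta=(1-h/k)^k\in[e^{-2h},e^{-h}]$. Then

$$T_k=P\otimes I+\theta D,\qquad P=\begin{pmatrix}\Pi_1+\Pi_2&I\\I&\Pi_3\end{pmatrix},\qquad D=\sum_ve_{(v,1)}e_{(v,1)}^T\otimes A_v^{\otimes k}.$$

We check that $P$ has a constant spectral gap. Let $\phi=(1+\sqrt5)/2$. On vectors that are constant in each layer, $P$ has the eigenvalues $\phi^2$ and $\phi^{-2}$, and the first has the eigenvector $p=(\phi\mathbf 1,\mathbf 1)$. For $f,g\perp\mathbf 1$, the quadratic form of $\phi^2I-P$ at $(f,g)$ equals

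$$\mathcal E=\langle f,(2I-\Pi_1-\Pi_2)f\rangle+\langle g,(I-\Pi_3)g\rangle+\phi^{-1}\|f-\phi g\|^2.$$

Also,

$$\langle f,(I-\Pi_3)f\rangle\le2\phi^2\langle g,(I-\Pi_3)g\rangle+4\|f-\phi g\|^2.$$

Hence $(3-2\sqrt2)\|f\|^2\le7\mathcal E$. Together with $\|f-\phi g\|^2\le\phi\mathcal E$, this gives $\|f\|^2+\|g\|^2\le100\,\mathcal E$. So $\phi^2$ is the largest eigenvalue of $P$, with a gap of at least $1/100$.

Since $P$ has non-negative entries and $0\preceq D\preceq I$, the number $\lambda_k$ is the largest eigenvalue of $T_k$. The compression of $D$ to the subspace $p\otimes(R^{m+1})^{\otimes k}$ has norm

$$\beta=\frac{\rho(B_k)}{(1+\phi^2)m}.$$

A unit vector at distance $t$ from this subspace has Rayleigh quotient at most $\phi^2-t^2/100+\theta(\beta+2t+t^2)$. For $\theta\le1/200$ it follows that

$$\phi^2+\theta\beta\le\lambda_k\le\phi^2+\theta\beta+200\,\theta^2.$$

By (6.1), an approximation of $\lambda_k$ with quality $1-\epsilon_0$ determines $\alpha(\Gamma)/m$ within $O(\theta+\epsilon_0/\theta+1/m)$. For large $m$ this is less than $c$, if we first take $h$ large and then $\epsilon_0$ small. $\square$

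With two colors we can use only a cycle in place of the expander, and the gap becomes polynomially small.

**Theorem 7.** *Unless P = NP, no algorithm approximates $\rho(S_1^{\otimes k}+S_2^{\otimes k})$, for symmetric $S_1,S_2$ and even $k$, with quality $1-\epsilon$ in time polynomial in the size of the matrices, in $k$, and in $1/\epsilon$.*

*Proof.* Let $\Gamma$ be a graph on $n$ vertices with clique number $w$. By the Motzkin–Straus theorem [11],

$$\max_{\|x\|=1}\sum_{ab\in\Gamma}(x^{(a)}x^{(b)})^2=\tfrac12(1-1/w), \tag{6.2}$$

where the sum is over the edges. Take a large even $M$, of polynomial size, exceeding both $n$ and the number of edges of $\Gamma$. Let $E_1,\dots,E_M$ be the adjacency matrices of the edges of an $M$-cycle, and put $P(z)=\sum_je^{z_j}E_j$.

The matrix $P(0)$ has the largest eigenvalue $2$, with eigenvector $\mathbf 1$ and gap at least $M^{-2}$. Suppose that $\sum_jz_j=0$ and $\|z\|\le M^{-3}$. The second-order perturbation formula for a simple eigenvalue gives

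$$\rho(P(z))=2+q(z)+O(M^4\|z\|^3),\qquad q(z)=\frac{\|z\|^2+\langle y,(2I-P(0))^{+}y\rangle}M. \tag{6.3}$$

Here $y=\sum_jz_jE_j\mathbf 1$, and $^+$ denotes the pseudoinverse. The quadratic form $q$ is computable, and $q(z)\ge\|z\|^2/M$.

In the hyperplane $\sum_jz_j=0$, choose $q$-orthonormal vectors $z^{ab}$, one for each edge of $\Gamma$. With $\theta=M^{-8}$, define symmetric matrices $Z_j$ by

$$\langle x,Z_jx\rangle=z_j(x),\qquad z(x)=\theta\sum_{ab\in\Gamma}x^{(a)}x^{(b)}z^{ab}.$$

For unit $x$ we have $\|z(x)\|\le\theta\sqrt M$, and in particular $\|Z_j\|\le1$. By (6.2) and (6.3),

$$\Lambda:=\max_{\|x\|=1}\rho\big(P(z(x))\big)=2+\tfrac12M^{-16}(1-1/w)+O(M^{-18.5}).$$

Put $N=M^{20}$ and $k=N^2$, and place $I+Z_j/k$ on the $j$th edge of the cycle. Test vectors of the form $v\otimes x^{\otimes k}$ show that $\lambda_k\ge\Lambda-O(1/k)$. On the other hand, every walk of length $N$ has $A_\sigma=I+\frac1k\sum_tZ_{\sigma_t}+O(1/k)$. So for unit $x$,

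$$\|A_\sigma x\|^k=\exp\Big(\sum_tz_{\sigma_t}(x)+O(1)\Big).$$

Lemma 1(3) then gives $\lambda_k^N\le O(M)\Lambda^N$. Thus $\lambda_k=\Lambda+O(M^{-19})$, and this remains true after rounding the $Z_j$ to rational matrices within $M^{-20}$.

Different clique numbers give values of $\frac12M^{-16}(1-1/w)$ at least $\frac12M^{-18}$ apart. So quality $1-M^{-19}$ determines $w$. Finally, the edges of an even cycle can be colored with two colors, and Lemma 2 produces $S_1$ and $S_2$. $\square$

## 7. Discussion

At fixed accuracy, the hope expressed in [3] is justified for symmetric pairs with even exponents, and for any fixed number of positive semidefinite matrices. In these cases $\rho(B_k)^{1/k}$ can be found with quality $(1-\epsilon)^{1/k}$ in time polynomial in the input and in $\log k$, whereas (1.2) gives only $m^{-1/k}$. For three symmetric matrices, the joint spectral radius is no longer the only obstacle. The threshold has a combinatorial explanation: two matchings form only paths and cycles, while three can form an expander.

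Our schemes classify the complexity of the problem, but they are not practical algorithms. The threshold $k_0$ is exponential in a power of $m/\epsilon$, and the grid in Lemma 4 is triply exponential. We do not know whether the running time can be reduced to $n^{\mathrm{poly}(m/\epsilon)}$. The main loss occurs in Lemma 3, where one good time scale is selected among $J$ dyadic scales.

Two further questions remain open. Theorem 7 uses indefinite matrices, so it does not exclude a fully polynomial scheme for a fixed number of positive semidefinite matrices. Also, Corollary 2 does not cover odd exponents or complex matrices, for which the terms in Lemma 1(1) can cancel.
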